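# The Minimum Number of Auxiliary Variables for Distributed Global Orientation Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents without a common reference frame can estimate their orientations in $\mathrm{SO}(n)$ through auxiliary variables that converge from every initial state. The estimator of Lee and Ahn uses $n(n-1)$ real variables per agent. In this paper, we show that the minimum is $n(n+1)/2$ for every $n\ge3$. The lower bound concerns laws in which a follower has a globally asymptotically stable steady state for every leader state, and this steady state is unchanged by relaying. We assume either that aligned agents in equal states are at rest, or that the law is $C^1$ with nondegenerate steady states. Neither linearity nor symmetry is assumed. One vector and one skew-symmetric matrix attain the bound. They give exponential orientation estimation, formation control and localization on every rooted digraph, outside a set of initial states of codimension at least two. For $n\ne4$, this choice of variables is locally unique in the $C^1$ class. In 3-D, six variables are therefore optimal. If convergence is required only for almost every leader state, on acyclic rooted graphs, the minimum in 3-D is five.

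## I. Introduction

Displacement-based formation control converges globally under weak assumptions on the interaction graph, but the agents must share a sense of orientation [2]. Aligning the local frames directly is guaranteed to work only for restricted initial orientations [3]. A standard remedy is to run consensus on auxiliary variables in a vector space and to read the orientation from them. Sarlette and Sepulchre [4] use an embedding space, of dimension $n^2$ for rotation matrices. Lee and Ahn use one vector in the plane [5] and $n-1$ vectors in $\mathbb R^n$, followed by the Gram–Schmidt process [1]. A related design uses QR factorization [6].

Each agent stores and transmits its auxiliary variables, so their number is the cost of global convergence. It is observed in [1] that at least two auxiliary vectors are needed in 3-D. This observation concerns lists of vectors. It leaves open whether other variables, or nonlinear laws, can come closer to the $n(n-1)/2$ degrees of freedom of a rotation.

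Smaller state spaces have been studied with weaker guarantees. On undirected graphs, almost global consensus is known on $\mathrm{SO}(3)$ with a tuned potential [7], on spheres [8], and on simply connected Stiefel manifolds [9]. The standard gradient laws are multistable on closed multiply connected manifolds for suitable graphs [10], and almost global consensus on spheres can fail on directed graphs [11]. Global convergence is impossible on $\mathrm{SO}(n)$ itself [12]. These results do not say how many additional variables make it possible.

In this paper, we answer this question for the class of laws in Problem 2.1. First, we give a linear estimator with $n(n+1)/2$ variables. This is fewer than in [1] for every $n\ge4$, and asymptotically half as many. Second, we prove that no law in the class uses fewer. Below this dimension, the steady state of a follower cannot distinguish certain orientations that are $180^\circ$ apart. Thus global convergence costs exactly $n$ variables beyond the dimension of $\mathrm{SO}(n)$. Third, for $n\ne4$, every optimal $C^1$ law with nondegenerate steady states stores a vector and a skew-symmetric matrix, in suitable coordinates near a distinguished state. In 3-D, these are the two vectors of [1]. Finally, we determine how much can be saved in 3-D by exempting some leader states. The lower bounds do not apply to laws whose followers converge only almost globally.

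Several ingredients are classical. The readout is the Lanczos process [13]. The lower bound uses Smith theory, Hsiang's geometric weight systems [14], and the cohomological index method of Fadell and Husseini [15]. Hsiang's study of isotropy groups on acyclic manifolds is the closest topological work that we know. The argument for merging rules goes back to Eckmann [16]. Section V uses Hopf's non-embedding argument [17] and a stereographic encoding of the kind used by Zhou et al. [18].

The paper is organized as follows. Section II gives the preliminaries and the problem. Section III presents the estimator, and Section IV proves its minimality and uniqueness. Section V treats the weaker requirement in 3-D. Section VI applies the estimator to formation control and network localization. Section VII concludes the paper.

## II. Preliminaries

Throughout, $n\ge3$ and $D_n:=n(n+1)/2$. The space of skew-symmetric $n\times n$ matrices is $\mathfrak{so}(n)$. An *involution* is a rotation $a\neq I$ with $a^2=I$. Manifolds are Hausdorff, second countable and without boundary. Homology and cohomology have coefficients in $\mathbb F_2$, and a space is *acyclic* if it has the homology of a point. The fixed set of a group $B$ acting on $M$ is $M^B$.

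### A. Consensus Property

Let $\mathcal G$ be a digraph on $N$ agents with neighbor sets $\mathcal N_i$, weights $a_{ij}>0$ for $j\in\mathcal N_i$, and Laplacian $L$. It is *rooted* if information from some agent reaches all others. An agent without neighbors is a *leader*.

**Theorem 2.1** (see [1], [19]). *If $\mathcal G$ is rooted, there are a probability vector $\pi$ and $\lambda>0$ such that $e^{-Lt}=\mathbf 1\pi^T+O(e^{-\lambda t})$. If there is a leader, $\pi$ is concentrated on it.*

### B. Facts from Topology

We use three known facts.

**(F1) Duality** [20]. Let $M^+=M\cup\{\infty\}$ be the one-point compactification of an $m$-manifold. For closed $F\subset M$,
$$H_k(M,M\setminus F)\cong\check H_c^{m-k}(F),$$
and the right side is the reduced Čech cohomology of $F\cup\{\infty\}$. In particular, if $M$ is acyclic, then $M^+$ has the Čech cohomology of $S^m$.

**(F2) Smith's theorem** [21, Ch. III]. Let a finite 2-group act on a compact Hausdorff space with the Čech cohomology of $S^m$. Then the fixed set is empty or has the Čech cohomology of $S^d$ for some $0\le d\le m$.

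For the third fact, let $A\cong\mathbb Z_2^{n-1}$ be the group of diagonal matrices in $\mathrm{SO}(n)$. Equivariant cohomology $H_A^*(X)=H^*(EA\times_AX)$ is a module over
$$R:=H^*(BA)=\mathbb F_2[t_1,\dots,t_n]/(t_1+\dots+t_n).$$
This is a polynomial ring in $n-1$ variables. Its linear forms are the characters $A\to\mathbb F_2$, where $t_i(a)=1$ exactly when $a_{ii}=-1$.

**(F3) Borel's theorem** [22]. Let $A$ act on $\mathrm{SO}(n)$ by left multiplication. Then $H_A^*(\mathrm{SO}(n))$, the cohomology of the real flag manifold, is the quotient $\bar R$ of $R$ by the elementary symmetric polynomials $\sigma_1,\dots,\sigma_n$. The monomials $t_1^{i_1}\cdots t_n^{i_n}$ with $i_k\le n-k$ form a basis of $\bar R$.

In $\bar R[x]$ we have $\prod_j(x+t_j)=x^n$. Evaluating this identity and its derivative gives the first two relations below. The third follows from $\prod_j(1+t_j)=1$:
$$t_i^n=0,\qquad \prod_{j\ge2}(t_1+t_j)=n\,t_1^{n-1},\qquad \sigma_k(t_3,\dots,t_n)=\eta_k:=\sum_{l=0}^kt_1^lt_2^{k-l}.\tag{1}$$

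### C. Problem Statement

As in [1], the constant unknown matrix $C_i\in\mathrm{SO}(n)$ converts global coordinates to those of agent $i$. Agent $i$ measures $C_{ij}=C_iC_j^T$ and receives the auxiliary state $z_j$ of each neighbor. It outputs $\hat C_i=h(z_i)$. The goal is $\hat C_i\to C_iX$ for a common $X\in\mathrm{SO}(n)$.

We allow $z_i$ to lie in any smooth manifold $M$, and call $\dim M$ the *number of auxiliary variables*. The readout $h$ is any map from a subset of $M$ to $\mathrm{SO}(n)$. A leader keeps its state. An agent with exactly one neighbor follows
$$\dot z_i=f(z_i,z_j,C_{ij}),\tag{2}$$
where $f$ is continuous and is locally Lipschitz in its first argument, locally uniformly in the others. The lower bounds place no restriction on agents with several neighbors. Consider three properties.

- **(P1) Global convergence.** For every $w\in M$ and $C\in\mathrm{SO}(n)$, the system $\dot z=f(z,w,C)$ has a globally asymptotically stable equilibrium $\tau(C,w)$.
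- **(P2) Route independence.** For all $C,C',w$, we have $\tau(C',\tau(C,w))=\tau(C'C,w)$.
- **(P3) Correctness.** For at least one leader state $w$, we have $h(\tau(C,w))=C\,h(w)$ for all $C$.

Property (P2) says that listening to the leader and listening to a relay lead to the same steady state. Given (P1), it is necessary for convergence under switching graphs. Indeed, if an agent alternates periodically between a leader and a settled relay and its state converges, then the limit is an equilibrium of both vector fields.

We call the law *admissible* if at least one of the following holds.

- **(R1)** $f(z,z,I)=0$ for all $z$.
- **(R2)** $f$ is $C^1$, and the Jacobian at each equilibrium in (P1) is nonsingular. Local exponential stability implies this nonsingularity.

The estimator of [1] satisfies all five conditions, with $M=\mathbb R^{n(n-1)}$.

**Problem 2.1.** *Find the least number of auxiliary variables of an admissible law satisfying (P1)–(P3). Attain it by a law that works on every rooted digraph.*

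## III. Orientation Estimation with a Vector and a Skew-Symmetric Matrix

### A. Estimation Law in $\mathrm{SO}(n)$

Let $Z=\mathbb R^n\oplus\mathfrak{so}(n)$, which has dimension $D_n$. Rotations act on it linearly by
$$C\cdot(v,\Omega)=(Cv,\;C\Omega C^T).\tag{3}$$
Agent $i$ stores $z_i=(v_i,\Omega_i)\in Z$ and runs
$$\dot z_i=\sum_{j\in\mathcal N_i}a_{ij}\,(C_{ij}\cdot z_j-z_i).\tag{4}$$

Call $(v,\Omega)$ *regular* if $v,\Omega v,\dots,\Omega^{n-2}v$ are linearly independent. For a regular state, let $b_1,\dots,b_{n-1}$ be their Gram–Schmidt orthonormalization. Since $\Omega$ is skew-symmetric, they are given by the recursion
$$b_1=v/\|v\|,\qquad \beta_kb_{k+1}=\Omega b_k+\beta_{k-1}b_{k-1},\quad 1\le k\le n-2,$$
where $\beta_0b_0=0$ and $\beta_k>0$ normalizes $b_{k+1}$. Let $h(v,\Omega)$ be the unique rotation with these first $n-1$ columns. At other states, set $h=I$.

**Lemma 3.1.** *The non-regular states form a rotation-invariant algebraic set $S$ of codimension at least two. Outside $S$, the map $h$ is smooth and $h(C\cdot z)=C\,h(z)$.*

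*Proof.* The set $S$ is the zero set of a Gram determinant. Under (3), each $\Omega^kv$ becomes $C\Omega^kv$. The Gram–Schmidt process is smooth on independent vectors and commutes with rotations. It remains to bound the dimension of $S$.

If $(v,\Omega)\in S$, the span $K$ of all $\Omega^lv$ has some dimension $k\le n-2$. Both $K$ and $K^\perp$ are $\Omega$-invariant. The triples $(K,v,\Omega)$ with $\dim K=k$, $v\in K$ and $\Omega K\subset K$ form a manifold of dimension
$$k(n-k)+k+\binom k2+\binom{n-k}2=\binom n2+k\le D_n-2 .$$
The projections of these manifolds cover $S$. ∎

### B. Analysis of Convergence

**Theorem 3.1.** *Let $\mathcal G$ be rooted, and put $q^\infty=\sum_i\pi_i\,C_i^T\cdot z_i(0)$. Under (4), the following hold.*

1. *For every initial state, $z_i\to C_i\cdot q^\infty$ exponentially.*
2. *If $q^\infty$ is regular, then $\hat C_i\to C_iX$ exponentially, where $X=h(q^\infty)$. The excluded initial states have codimension at least two. If there is a leader in a regular state, the other initial states are arbitrary.*
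3. *For almost every initial state, every $z_i(t)$ is regular for all $t\ge0$.*

*The law satisfies (P1)–(P3), (R1) and (R2).*

*Proof.* The variables $q_i=C_i^T\cdot z_i$ satisfy $\dot{\mathbf q}=-(L\otimes I)\mathbf q$. Theorem 2.1 gives the first claim.

The map $h$ is smooth near each regular point $C_i\cdot q^\infty$, and $\mathbf z(0)\mapsto q^\infty$ is linear and onto. Lemma 3.1 and Theorem 2.1 give the second claim.

Write (4) as $\dot{\mathbf z}=H\mathbf z$. The initial states for which $z_i$ meets $S$ form the image of $[0,\infty)\times\{\mathbf z:z_i\in S\}$ under $(t,\mathbf z)\mapsto e^{-tH}\mathbf z$. The domain has dimension at most $ND_n-1$, so the image has measure zero.

The last statement follows from $\tau(C,w)=C\cdot w$. ∎

## IV. Minimality of the Estimator

We first show that the steady states define an action of $\mathrm{SO}(n)$ on an acyclic manifold. We then show that, below dimension $D_n$, every point of such a manifold is fixed by an involution.

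### A. Structure of the Steady States

**Lemma 4.1.** *Let an admissible law satisfy (P1) and (P2). Then $M_0=\tau(I,M)$ is a closed acyclic submanifold of $M$, and $\tau$ is a continuous action of $\mathrm{SO}(n)$ on $M_0$. Under (R2), the submanifold and the action are $C^1$.*

*Proof.* A globally asymptotically stable equilibrium attracts compact sets uniformly. The flow therefore carries every cycle into a coordinate ball, and $M$ is acyclic.

To prove that $\tau$ is continuous, let $K$ be a compact neighborhood of $\tau(C,w)$. Choose a closed coordinate ball $U$ about this point and $T>0$ such that trajectories from $U$ stay in the interior of $K$ on $[0,T]$ and end in the interior of $U$. The same holds for all nearby parameters $(C',w')$. Their trajectories from $U$ then remain in $K$ forever, so $\tau(C',w')\in K$.

Put $r=\tau(I,\cdot)$. By (P2), $r\circ r=r$, every $\tau(C,w)$ lies in $M_0$, and $\tau$ is an action on $M_0$. As a retract of $M$, the set $M_0$ is closed and acyclic.

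Under (R1), uniqueness of the equilibrium gives $r=\mathrm{id}$, so $M_0=M$.

Under (R2), $\tau$ is $C^1$ by the implicit function theorem. Take a chart centered at a point of $M_0$, and let $P=Dr(0)$, which is a projection. The map
$$\phi=Pr+(I-P)(\mathrm{id}-r)$$
satisfies $D\phi(0)=I$ and $\phi\circ r=P\phi$. In the coordinates $\phi$, the map $r$ is a linear projection. Hence the connected set $M_0$ is a $C^1$ submanifold. ∎

### B. Actions on Acyclic Manifolds

In this subsection, $\mathrm{SO}(n)$ acts continuously on an acyclic topological $m$-manifold $M$.

Let $B\subset\mathrm{SO}(n)$ be a finite 2-group. It fixes $\infty\in M^+$, so $M^B\cup\{\infty\}$ is a cohomology sphere by (F2). In particular, $M^B\neq\emptyset$. By (F1), $H^*(M,M\setminus M^B)$ is one-dimensional and lies in a single degree $c(B)\le m$.

Now let $B\subset A$. The spectral sequence of the Borel construction has one row, so $H_A^*(M,M\setminus M^B)$ is a free $R$-module on a generator $U_B$ of degree $c(B)$. Let $e_B$ be the image of $U_B$ in $H_A^*(M)=R$. The exact sequence of the pair gives
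$$\ker\big(R\to H_A^*(M\setminus M^B)\big)=(e_B).\tag{5}$$

The next lemma is the weight decomposition of Borel and Hsiang [14]. We include a proof.

**Lemma 4.2.** *There are integers $\mu(\chi)\ge0$, indexed by the nonzero characters of $A$, such that*
$$e_B=\prod_{\chi|_B\ne0}\chi^{\mu(\chi)}\qquad\text{for every subgroup }B\subset A.\tag{6}$$
*They are invariant under permutations of $t_1,\dots,t_n$.*

*Proof.* Let $A_z$ be the stabilizer of $z$ in $A$. For $\chi\ne0$, the set $W_\chi=\{z:A_z\subset\ker\chi\}$ is open and $A$-invariant. We first show that $\chi$ is nilpotent in $H_A^*(W_\chi)$.

Embed $M$ in a Euclidean space and split the coordinate functions into $A$-eigenfunctions. This gives finitely many continuous functions $y_l$ that separate points and satisfy $y_l(az)=(-1)^{\chi_l(a)}y_l(z)$. Thus $A_z$ is the common kernel of those $\chi_l$ for which $y_l(z)\ne0$. If $z\in W_\chi$, then $\chi$ is a sum of some of these characters. Hence some square-free monomial in the $y_l$ with character $\chi$ is nonzero at $z$.

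Suppose there are $k$ square-free monomials with character $\chi$. They define an equivariant map $W_\chi\to\mathbb R^k\setminus\{0\}$, where $A$ acts on $\mathbb R^k$ by $(-1)^\chi$. The Euler class $\chi^k$ of this representation therefore vanishes on $W_\chi$. Taking relative cup products, we obtain:

$(*)$ For every set $\Sigma$ of nonzero characters, some product of members of $\Sigma$ vanishes in $H_A^*\big(\bigcup_{\chi\in\Sigma}W_\chi\big)$.

Each point outside $M^B$ lies in some $W_\chi$ with $\chi|_B\neq0$. By $(*)$, (5) and unique factorization, $e_B$ is a product of such characters. The case $B=A$ defines $\mu$.

Restriction sends $U_A$ to $qU_B$ for some $q\in R$, so $e_A=q\,e_B$. The exact sequence of the triple embeds $R/(q)$ in $H_A^*(M\setminus M^A,M\setminus M^B)$. Let $W$ be the union of the $W_\chi$ with $\chi|_B=0$. Then
$$M^B\setminus M^A\subset W\subset M\setminus M^A .$$
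By excision, the last module equals $H_A^*(W,W\setminus M^B)$. By $(*)$, it is annihilated by a product of characters that vanish on $B$. Hence $q$ is also such a product. Comparing factors in $e_A=q\,e_B$ proves (6).

Finally, signed permutation matrices in $\mathrm{SO}(n)$ normalize $A$, preserve $M^A$, and induce every permutation of the $t_i$. By (5), they preserve $e_A$. ∎

**Theorem 4.1.** *Let $n\ge3$, and let $\mathrm{SO}(n)$ act continuously on an acyclic $m$-manifold. If some point is fixed by no involution, then $m\ge c(A)\ge D_n$.*

*Proof.* Let $z$ be such a point, and let $a\in A\setminus\{I\}$. The orbit map $g\mapsto gz$ is $A$-equivariant. It avoids the fixed set of $a$, since otherwise the involution $g^{-1}ag$ would fix $z$. By (5), (6) and (F3),
$$e_a:=\prod_{\chi(a)=1}\chi^{\mu(\chi)}=0\quad\text{in }\bar R,\qquad\text{for all }a\in A\setminus\{I\}.\tag{7}$$

A character has the form $\sum_{i\in J}t_i$, where $J$ is determined up to complement. Call $\min(|J|,n-|J|)$ its *size*. The number $\nu_k$ of characters of size $k$ is $\binom nk$ for $k<n/2$, and half of this for $k=n/2$. By Lemma 4.2, they share one multiplicity $\mu_k$, and
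$$c(A)=\sum_{k\ge1}\nu_k\mu_k .$$
We say that size $k$ *occurs* if $\mu_k>0$. Put $s=\mathrm{diag}(-1,-1,1,\dots,1)$. We make two observations.

(a) If no size $k\ge2$ occurs, then $e_s=(t_1t_2)^{\mu_1}$. For $\mu_1\le n-2$, this is a basis element of $\bar R$. Hence (7) forces $c(A)\ge n(n-1)\ge D_n$.

(b) If $n$ is even, some odd size occurs. Otherwise $e_{-I}=1$, contrary to (7).

Suppose now that $c(A)<D_n$. By (a), some size $k\ge2$ occurs, so $n\ge4$. We contradict (7) in each of three cases.

*Case 1: $n=5$ or $n\ge7$.* We have $\nu_1=n$ and $\nu_2=D_n-n\ge n$. For $3\le k<n/2$, we have $\nu_k\ge\binom n3\ge D_n$. For even $n\ge10$,
$$\nu_{n/2}=\binom{n-1}{n/2}\ge\binom{n-1}3\ge D_n .$$
For $n=8$, $\nu_4=35=D_8-1$. Consequently exactly one size occurs, and it has multiplicity one. That size is $2$, or possibly $4$ when $n=8$. By (b), $n$ is odd. Take $a=\mathrm{diag}(1,-1,\dots,-1)$. Then (1) gives
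$$e_a=\prod_{j\ge2}(t_1+t_j)=t_1^{n-1}\ne0 .$$

*Case 2: $n=4$.* Both sizes occur and $4\mu_1+3\mu_2\le9$, so $\mu_1=\mu_2=1$. By (1),
$$e_s=t_1t_2(t_1+t_3)(t_1+t_4)=t_1t_2(t_1^2+t_1\eta_1+\eta_2)=t_1^3t_2+t_1t_2^3 .$$
Also $\eta_3=\sigma_3(t_3,t_4)=0$ and $t_1^4=0$. Adding $t_1\eta_3$ gives $e_s=t_1^2t_2^2\ne0$.

*Case 3: $n=6$.* Here $6\mu_1+15\mu_2+10\mu_3\le20$. By (b), $\mu_2=0$. Thus $(\mu_1,\mu_3)$ is $(0,1)$, $(0,2)$ or $(1,1)$. The characters of size three that are nonzero at $-s$ are $t_1+t_2+t_j$ for $3\le j\le6$. Since $t_3t_4t_5t_6=\eta_4$, we get $e_{-s}=\eta_4^{\mu_1}Q^{\mu_3}$, where
$$Q=\prod_{j=3}^6(t_1+t_2+t_j)=\sum_{k=0}^4(t_1+t_2)^{4-k}\eta_k=t_1^4+t_1^2t_2^2+t_2^4 .$$
Using $t_1^6=t_2^6=0$, we find
$$Q^2=\eta_4Q=t_1^4t_2^4\ne0 .$$
Hence $e_{-s}\ne0$ for all three pairs. ∎

### C. The Minimum and Its Uniqueness

We can now solve Problem 2.1.

**Theorem 4.2.** *For $n\ge3$, the least number of auxiliary variables of an admissible law satisfying (P1)–(P3) is $n(n+1)/2$. If an admissible law with fewer variables satisfies (P1) and (P2), then for every leader state $w$ there is an involution $a$ such that*
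$$\tau(Ca,w)=\tau(C,w)\qquad\text{for all }C\in\mathrm{SO}(n).\tag{8}$$

*Proof.* Let $\dim M<D_n$. By Lemma 4.1 and Theorem 4.1, some involution $a$ fixes $\tau(I,w)\in M_0$. By (P2), this means $\tau(a,w)=\tau(I,w)$. Applying $\tau(C,\cdot)$ gives (8), which contradicts (P3). Theorem 3.1 shows that $D_n$ variables suffice. ∎

The rotations $C$ and $Ca$ send some unit vector to opposite vectors. Below $D_n$ variables, every readout of the steady state therefore has a worst-case angular error of at least $90^\circ$. Moreover, $M_0^A$ is nonempty in every dimension, so (8) always holds for some leader states. An exceptional set, as in Theorem 3.1, is unavoidable in this class.

If a rule for transforming states between frames is given in advance, much less is needed from the dynamics.

**Corollary 4.1.** *Let $\mathrm{SO}(n)$ act continuously on a connected manifold $M$. Suppose that $h(Cw)=C\,h(w)$ for one state $w$ and all $C$. Then $\dim M\ge D_n$ under either of the following conditions.*

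1. *Some continuous semiflow on $M$ has a globally asymptotically stable equilibrium.*
2. *There is a continuous merging rule $\psi:M\times M\to M$ with $\psi(x,y)=\psi(y,x)$ and $\psi(x,x)=x$.*

*Proof.* No involution fixes $w$, so it suffices to show that $M$ is acyclic. In the first case, this follows as in Lemma 4.1.

In the second case, suppose that $k\ge1$ is the least degree with $H_k(M)\ne0$. Let $i_1,i_2:M\to M\times M$ be the inclusions at a common base point, and let $\Delta$ be the diagonal. The Künneth formula gives $\Delta_*=i_{1*}+i_{2*}$ on $H_k(M)$. Since $\psi i_1=\psi i_2$, we obtain $\mathrm{id}=\psi_*\Delta_*=0$, a contradiction. ∎

The second condition covers any algorithm by which two identical aligned agents agree on a value in $M$, provided that the value depends continuously on their initial values and that an existing agreement is kept. Such an algorithm may run in discrete time and use unlimited private memory.

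**Theorem 4.3.** *Let $n=3$ or $n\ge5$. Suppose that a law with exactly $D_n$ variables satisfies (P1)–(P3) and (R2). Then there is a unique state $z_0$ with $\tau(C,z_0)=z_0$ for all $C$. Near $z_0$, there are $C^1$ coordinates $(v,\Omega)\in\mathbb R^n\oplus\mathfrak{so}(n)$ in which $\tau$ is the action (3).*

*Proof.* By Theorem 4.1, $\dim M_0=c(A)=D_n$. Since $M_0$ is closed and $M$ is connected, $M_0=M$.

We use Bochner's theorem [23]: near a fixed point, a $C^1$ action of a compact group is $C^1$-conjugate to its tangent representation. It shows that $M^B$ is a submanifold for each $B\subset A$. The compactly supported cohomology of $M^B$ is one-dimensional, so $M^B$ is connected and has codimension $c(B)$. In particular, $M^A$ is a single point $z_0$.

The group generated by $A$ and a rotation of order $2^k$ in a coordinate plane is a finite 2-group. It has a fixed point, which must be $z_0$. These rotations generate a dense subgroup, so $\mathrm{SO}(n)$ fixes $z_0$.

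Let $V$ be the tangent representation at $z_0$. Then $V^A=0$. The multiplicity of a character $\chi$ in $V$ is
$$\dim M^{\ker\chi}=c(A)-c(\ker\chi)=\mu(\chi).$$

For the stated $n$, Weyl's dimension formula gives the nontrivial real irreducible representations of $\mathrm{SO}(n)$ of dimension at most $D_n$. They are $\mathbb R^n$, $\mathfrak{so}(n)$, and representations of dimension $D_n-1$. The latter are the traceless symmetric matrices, together with $\Lambda^3\mathbb R^6$ and $\Lambda^4_\pm\mathbb R^8$. Since $V$ has no trivial summand, they cannot occur.

For $n=3$, it follows that $V\cong\mathbb R^3\oplus\mathbb R^3\cong Z$. For $n\ge5$, observation (a) in the proof of Theorem 4.1 excludes a sum of copies of $\mathbb R^n$, because $n(n-1)>D_n$. Thus $V$ contains $\mathfrak{so}(n)$, and its complement is $\mathbb R^n$. Bochner's theorem gives the coordinates. ∎

## V. Five Variables in 3-D Space

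Theorem 4.2 requires convergence for every leader state, including states from which no orientation can be read. In 3-D, exempting such states saves exactly one variable on acyclic graphs.

**Theorem 5.1.** *Let $n=3$.*

1. *If (P1) and (P3) hold at a single leader state $w$, then $\dim M\ge5$. Neither (P2) nor admissibility is needed.*
2. *There is a smooth law on $\mathbb R^5$ such that, on every rooted digraph without directed cycles, $\hat C_i\to C_iX$ exponentially for almost every leader state and all initial states of the other agents.*

*Proof.* (1) As in Lemma 4.1, $M$ is acyclic and $C\mapsto\tau(C,w)$ is continuous. This map is injective by (P3). Its image $O$ is therefore homeomorphic to $\mathbb{RP}^3$, and the generator $t$ of $\check H^1(O)=\mathbb F_2$ satisfies $t^3\ne0$.

Suppose that $\dim M\le4$. After taking a product with a Euclidean space, we may assume that $\dim M=4$. By (F1), $M\setminus O$ has two components $U_1,U_2$. Put $X_k=M^+\setminus U_k$. In the exact sequence
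$$0=\check H^3(M^+)\to\check H^3(X_k)\to H_c^4(U_k)\to\check H^4(M^+),$$
the last map is an isomorphism because $U_k$ is connected. Hence $\check H^3(X_k)=0$.

We have $X_1\cup X_2=M^+$, $X_1\cap X_2=O\cup\{\infty\}$ and $\check H^2(M^+)=0$. By the Mayer–Vietoris sequence, $t$ is the restriction of a class on $X_1$ or on $X_2$. Thus $t^3=0$, a contradiction.

(2) Write $S^5=\{(v,u)\in\mathbb R^3\times\mathbb R^3:\|v\|^2+\|u\|^2=1\}$. Let $\varphi:\mathbb R^5\to S^5\setminus\{(\mathbf e_1,0)\}$ be inverse stereographic projection. For $\varphi(w)=(v,u)$, put $\delta(w)=\|v\times u\|^2$, which is positive almost everywhere. When $\delta(w)>0$, let $h(w)$ be the Gram–Schmidt frame of $(v,u)$, and set
$$\tau(C,w)=\varphi^{-1}(Cv,Cu),\qquad f(z,w,C)=e^{-1/\delta(w)}\big(\tau(C,w)-z\big).$$
Set $f=0$ when $\delta(w)=0$.

The denominator in $\tau$ is $1-\mathbf e_1^TCv\ge\|u\|^2/2\ge\delta(w)/2$. Every derivative of $\tau$ is therefore locally bounded by a constant times a power of $1/\delta$, and $f$ is smooth. For $\delta(w)>0$, the map $\tau(C,\cdot)$ preserves $\delta$, and the identities in (P2) and (P3) hold.

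Let $\dot z_i=\sum_ja_{ij}f(z_i,z_j,C_{ij})$. Let agent 1 be the leader, with $\delta(z_1)>0$. We claim that $z_i\to\tau(C_{i1},z_1)$ exponentially. Proceed in a topological order of the graph. If the claim holds for the neighbors of $i$, then
$$\dot z_i=-\alpha(t)z_i+b(t),$$
where $\alpha\to\alpha^\infty>0$ and $b\to\alpha^\infty\tau(C_{i1},z_1)$ exponentially. This proves the claim for $i$. The result follows with $X=C_1^Th(z_1)$. ∎

## VI. Formation Control and Network Localization

We return to the estimator (4). Suppose that agent $i$ also measures $p_{ji}^i=C_i(p_j-p_i)$. For formation control, let $\dot p_i=C_i^Tu_i^i$, and let $p_1^*,\dots,p_N^*\in\mathbb R^n$ be the desired formation. For localization, let the positions be constant. We use the two laws of [1]:
$$u_i^i=\sum_{j\in\mathcal N_i}a_{ij}\big(p_{ji}^i-\hat C_i(p_j^*-p_i^*)\big),\tag{9}$$
$$\dot{\hat p}_i=\sum_{j\in\mathcal N_i}a_{ij}\big(\hat p_j-\hat p_i-\hat C_i^Tp_{ji}^i\big).\tag{10}$$

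**Theorem 6.1.** *Let $\mathcal G$ be rooted, let $q^\infty$ be regular, and put $X=h(q^\infty)$. Under (4) and (9), $p_i\to Xp_i^*+p_\infty$ exponentially from all initial positions. Under (4) and (10), $\hat p_i\to X^Tp_i+\hat p_\infty$ exponentially from all initial position estimates. The vectors $p_\infty$ and $\hat p_\infty$ are common to all agents.*

*Proof.* Put $\varepsilon_i=p_i-Xp_i^*$ in the first case and $\varepsilon_i=\hat p_i-X^Tp_i$ in the second. Then $\dot{\boldsymbol\varepsilon}=-(L\otimes I)\boldsymbol\varepsilon+\mathbf d$, where, respectively,
$$d_i=\sum_ja_{ij}(X-C_i^T\hat C_i)(p_j^*-p_i^*),\qquad d_i=\sum_ja_{ij}(X^T-\hat C_i^TC_i)(p_j-p_i).$$
The input $\mathbf d$ is bounded and measurable, and it decays exponentially by Theorem 3.1. By variation of constants and Theorem 2.1, every $\varepsilon_i$ converges exponentially to
$$\sum_j\pi_j\Big(\varepsilon_j(0)+\int_0^\infty d_j(t)\,dt\Big).\qquad ∎$$

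## VII. Conclusion

Among admissible laws whose followers converge globally to route-independent steady states, orientation estimation in $\mathrm{SO}(n)$, $n\ge3$, requires exactly $n(n+1)/2$ real auxiliary variables. A linear law attains this number on every rooted digraph, so nonlinear laws and curved state spaces give no saving in this class. The two-vector estimator of Lee and Ahn is optimal in 3-D. In higher dimensions, a vector and a skew-symmetric matrix replace their $n-1$ vectors. We have not determined whether five variables suffice in 3-D on all rooted digraphs under the weaker requirement of Section V, nor the minimum under that requirement for general $n$.
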